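\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb,dsfont}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\ind}[1]{\mathds{1}[#1]}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\blk}{\operatorname{blk}}
\renewcommand{\qed}{\hfill$\blacksquare$}

\begin{document}
\title{Data Shapley Interaction Calculation below $\OO(tn^2)$ for KNN models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Data Shapley Interaction below $\OO(tn^2)$}
\institute{}
\maketitle

\begin{abstract}
Shapley interactions describe how training points complement or replace one another. For a KNN model with $n$ training points and $t$ test points, the STI-KNN algorithm of Belaid et al.\ returns the exact matrix of pair interactions in $\OO(tn^2)$ operations, which is cubic for a proportional train--test split. We calculate the same matrix exactly in $\OO(t^{0.55}n^2+tn^{1.69})$ operations. The recently announced bound $\omega\le 9/4$ on the matrix multiplication exponent lowers this to $\OO(t^{0.41}n^2+tn^{1.63})$. We also prove that, for every $k\le n/2$, calculating the matrix to inverse-polynomial precision is equivalent to the dominance product, so the two problems have the same optimal exponent. The algorithm extends to other interaction indices, to higher orders, and to the accuracy of the majority vote. Finally, we multiply the exact matrix by a vector in $\OO(tn)$ operations after sorting, and we approximate all its entries within any fixed fraction of $1/(kn)$ in nearly linear time.
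\end{abstract}

\section{Introduction}

Data valuation distributes the test score of a model over its training points~\cite{ghorbani}. One number per point cannot show that two points are redundant, or that they are useful only together. Interaction indices~\cite{grabisch,sti,faith} supply this information by assigning values to pairs and larger groups. Their definitions involve exponentially many training sets, so their use depends on models for which the sums simplify.

\subsubsection{KNN-Shapley}
Jia et al.~\cite{jia} obtained the exact Shapley values of a $k$-nearest-neighbor (KNN) model in $\OO(n)$ operations per test point after sorting. Their score is the likelihood of the right label. The accuracy of the majority vote has been more expensive. For two classes and no weights, Wang et al.~\cite{wang} need $\OO(k^2n^2)$ operations. The best bound we know is $\OO(k^2n)$, due to Zhang et al.~\cite{zhang} for Banzhaf values and to Lyu and Peng~\cite{lyu} for Shapley values. These three papers also treat weighted votes, and all of them value single points.

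\subsubsection{STI-KNN}
Belaid, ElMekki, Rabus and H\"ullermeier~\cite{belaid} calculate all pairwise Shapley--Taylor interactions for the likelihood score in $\OO(tn^2)$ operations. They show that, for one test point, the interaction of a pair is determined by its farther member. Their algorithm fills one $n\times n$ matrix per test point and averages. We know of no later improvement of this bound.

\subsubsection{Dominance product}
The dominance product of two integer $n\times t$ matrices $X,Y$ is the matrix $C_{ij}=|\{p:X_{ip}<Y_{jp}\}|$. Matou\v{s}ek~\cite{matousek} computes it in subcubic time by cutting sorted lists into blocks and handling different blocks with a matrix product. A weighted version appears in~\cite{vw} and a rectangular refinement in~\cite{yuster}. Sornat et al.~\cite{sornat} apply the method to the majority graph of an election and prove an equivalence for that problem. We borrow this block method and their choice of block sizes.

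\medskip
This paper contributes four results.
\begin{enumerate}
\item \textbf{Block-STI} returns the output of STI-KNN with a polynomial saving. For $t=\Theta(n)$ the cost falls from $n^3$ to $n^{(3+\omega)/2+\varepsilon}$ (Theorem~\ref{thm:main}).
\item For one test point, all interactions of any fixed order fit in a table calculated in $\OO(n)$ operations, for both scores and every $k$ (Theorem~\ref{thm:table}). Already at order one, this removes the factor $k^2$ from the unweighted bounds of~\cite{zhang,lyu}. Theorem~\ref{thm:high} averages the higher-order tables over the test set.
\item The interaction matrix is equivalent to the dominance product (Theorem~\ref{thm:equiv}). In particular, a truly subcubic algorithm for it must yield truly subcubic multiplication of $0/1$ matrices.
\item An elementary sampling algorithm approximates every entry, with a nearly optimal cost over a wide range of precisions (Theorem~\ref{thm:sample}).
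\end{enumerate}

\section{Setting and Notation}

\subsection{Valuation functions of the KNN model}

The training set is $N=\{1,\dots,n\}$, the test points are $p=1,\dots,t$, and $1\le k\le n$. Let $r_p(i)\in\{1,\dots,n\}$ be the rank of $i$ by distance to $p$, with ties broken by index. Put $z_p(i)=1$ if $i$ has the label of $p$ (a \emph{correct} point), and $z_p(i)=0$ otherwise (a \emph{wrong} point).

Suppose that the $\min(k,|S|)$ points of $S\subseteq N$ nearest to $p$ include $a$ correct and $b$ wrong points. We consider the two scores
\begin{equation}
u_p(S)=a/k\quad\text{(likelihood)},\qquad u_p(S)=\ind{a>b}\quad\text{(majority)},
\end{equation}
and set $v=\frac1t\sum_p u_p$. The likelihood is the score of~\cite{jia,belaid}. With two classes, the majority score is the accuracy of the classifier, a tie counting as an error as in~\cite{zhang}. The opposite convention follows by exchanging correct and wrong points, since $\ind{a\ge b}=1-\ind{b>a}$.

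\subsection{Shapley Taylor Interaction and related indices}

For $A\subseteq N$ of size $d\ge1$ and $S\subseteq N\setminus A$, let
$\Delta_Au(S)=\sum_{A'\subseteq A}(-1)^{d-|A'|}u(S\cup A')$.
A probability measure $\mu$ on $[0,1]$ defines an interaction index~\cite{fujimoto}:
\begin{equation}\label{eq:index}
\begin{split}
\phi_A(u)&=\sum_{S\subseteq N\setminus A}\beta(|S|,n-d-|S|)\,\Delta_Au(S),\\
\beta(a,b)&=\int_{[0,1]}\xi^a(1-\xi)^b\,d\mu(\xi).
\end{split}
\end{equation}
The density $d(1-\xi)^{d-1}$ gives the top-order Shapley Taylor Interaction (STI)~\cite{sti}, whose coefficient is $\frac dn\binom{n-1}{|S|}^{-1}$. The case $d=2$ is the quantity calculated in~\cite{belaid}. The point mass at $0$ gives the lower-order STI terms. The uniform measure gives the Shapley value and the index SII~\cite{grabisch}, the point mass at $1/2$ gives their Banzhaf counterparts, and the $\mathrm{Beta}(d,d)$ law gives top-order Faith-Shap~\cite{faith}.

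\subsubsection{Interaction matrix}
Write $\phi_{ij}=\phi_{\{i,j\}}$. The matrix $\Phi$ has the entries
$\Phi_{ij}=\phi_{ij}(v)=\frac1t\sum_p\phi_{ij}(u_p)$ for $i\ne j$, and a zero diagonal. The main terms $v(\{i\})$, which~\cite{belaid} places on the diagonal, can be added in $\OO(tn)$ operations.

\subsubsection{Example}
Take one test point and four points sorted by distance, with $z=(1,0,1,1)$. Use the majority score with $k=3$. The STI coefficients for $|S|=0,1,2$ are $\frac12,\frac16,\frac16$, and
\[
\phi_{13}=-\tfrac12+\tfrac16(1+0)-\tfrac16=-\tfrac12,\qquad
\phi_{23}=-\tfrac12+\tfrac16(1+1)+0=-\tfrac16 .
\]
So for this score the farther member alone does not determine the interaction. We will see that the label of the nearer member is the only missing information.

\subsubsection{Cost model}
As in~\cite{belaid,jia,lyu}, we count arithmetic operations and leave out the evaluation of distances. Only Theorem~\ref{thm:equiv} uses a different model. The ranks are taken as input. Sorting adds $\OO(tn\log n)$, which does not affect Theorem~\ref{thm:main}. We assume that each $\beta(a,b)$ with $a+b\le n$ costs $\OO(1)$ after $\OO(n)$ preprocessing. Tables of factorials and powers of two achieve this for all the indices above, and also provide the binomial coefficients.

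$M(n_1,n_2,n_3)$ is the cost of multiplying an $n_1\times n_2$ by an $n_2\times n_3$ matrix, including input and output. The exponent of square multiplication is $\omega$, and $\alpha$ is the largest number with $M(n,n^\alpha,n)=n^{2+o(1)}$. Both are taken in characteristic zero. It is known that $\omega<2.372$ and $\alpha>0.321$~\cite{vxxz}. Two recent preprints give $\omega\le9/4$ and $\alpha>0.465$~\cite{oai1,oai2}. These bounds serve only to turn our exponents into numbers. Throughout, $\varepsilon>0$ in an exponent is an arbitrarily small constant.

\section{Method: Block-STI}

The method has two steps. The first compresses all interactions for one test point into a table of linear size. The second averages the tables without expanding them one by one. The longer proofs are in Appendix~\ref{app}.

\subsection{Algorithm}

\begin{algorithm}[H]
\caption{Block-STI, the exact matrix of pair interactions.}\label{alg}
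\textbf{Input:} ranks $r_p$, indicators $z_p$, the parameter $k$, a number of blocks $1\le B\le n$.\\
\textbf{Output:} the matrix $\Phi$.
\begin{algorithmic}[1]
\FOR{$p\gets1$ to $t$}
\STATE calculate the table $G_p$ of Theorem~\ref{thm:table} for $d=2$
\STATE $\blk_p(i)\gets\lceil r_p(i)/\lceil n/B\rceil\rceil$ for all $i\in N$
\FORALL{$i\in N$, $\ell\in\{1,\dots,B\}$, $e\in\{0,1\}$}
\STATE $P[i,(p,\ell,e)]\gets\ind{\blk_p(i)<\ell}\,\ind{z_p(i)=e}$
\STATE $Q[(p,\ell,e),i]\gets\ind{\blk_p(i)=\ell}\,G_p(i,e)$
\ENDFOR
\ENDFOR
\STATE $W\gets PQ$, by fast matrix multiplication
\FORALL{$p,i,j$ with $\blk_p(i)=\blk_p(j)$ and $r_p(i)<r_p(j)$}
\STATE $W_{ij}\gets W_{ij}+G_p(j,z_p(i))$
\ENDFOR
\STATE \textbf{return} $(W+W^\top)/t$
\end{algorithmic}
\end{algorithm}

\subsubsection{Explaining the Block-STI algorithm}
Line 2 relies on the following result.

\begin{theorem}\label{thm:table}
Fix $d\ge1$, either score, and any index~\eqref{eq:index}. For every test point $p$ there is a table $G_p(j,e)$, with $j\in N$ and $0\le e<d$, such that
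\[
\phi_A(u_p)=G_p\Big(j,\sum_{i\in A\setminus\{j\}}z_p(i)\Big)
\]
whenever $|A|=d$ and $j$ is the member of $A$ farthest from $p$. The table can be calculated in $\OO(n)$ operations, with a constant that does not depend on $k$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:table}. The table is given by~\eqref{eq:table}.\qed
\end{proof}

For the likelihood score and the pair STI, the table reduces to the recursion of~\cite{belaid}. Let $z_l$ be the indicator of the point of rank $l$, and put $z_{n+1}=0$. Then $G_p(j,e)=g_p(r_p(j))$, where $g_p(1)=0$ and, for $m\ge2$,
\begin{equation}\label{eq:g}
g_p(m)=\sum_{l=m}^n(z_{l+1}-z_l)\,c_l,\qquad c_l=\frac{2\max(l-k,0)}{k\,l(l-1)} .
\end{equation}

Line 3 cuts each ranking into at most $B$ blocks. Line 9 handles the pairs lying in different blocks, for all test points at once. Line 11 adds the remaining pairs.

\begin{theorem}[Main theorem]\label{thm:main}
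For either score, every $k$ and every index~\eqref{eq:index}, Algorithm~\ref{alg} returns $\Phi$ exactly in $\OO(M(n,tB,n)+tn^2/B)$ operations. For every fixed $w\in(\omega,3)$, a suitable $B$ gives the cost
\begin{equation}\label{eq:cost}
\OO\big(t^{(2w-4)/(w-1)}\,n^2+t\,n^{(1+w)/2}\big).
\end{equation}
If $t\le n^{\alpha/2}$, the cost is $\OO(n^{2+\varepsilon})$, which is almost linear in the output size.
\end{theorem}
\begin{proof}
In the sum $(PQ)_{ij}$, only $\ell=\blk_p(j)$ and $e=z_p(i)$ can contribute. Hence
$(PQ)_{ij}=\sum_p\ind{\blk_p(i)<\blk_p(j)}\,G_p(j,z_p(i))$. After line 12,
\begin{equation}\label{eq:W}
W_{ij}=\sum_p\ind{r_p(i)<r_p(j)}\,G_p(j,z_p(i)).
\end{equation}
For $i\neq j$ and each $p$, exactly one of the two points is the farther one. Theorem~\ref{thm:table} therefore gives $W_{ij}+W_{ji}=t\Phi_{ij}$. Also $W_{ii}=0$.

Lines 1--9 cost $\OO(M(n,tB,n))$. Going through the blocks one at a time, lines 10--13 cost $\OO(tn\lceil n/B\rceil+n^2)$. Cutting a product into square pieces gives $M(n,m,n)=\OO(n^2m^{w-2})$ for $m\le2n$, and $M(n,m,n)=\OO(mn^{w-1})$ for $m\ge n$. There are two cases.
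\begin{enumerate}
\item If $t\le n^{(w-1)/2}$, take $B=\lceil t^{(3-w)/(w-1)}\rceil$. Then $tB\le2t^{2/(w-1)}\le2n$, and both costs are $\OO(t^{(2w-4)/(w-1)}n^2)$.
\item Otherwise take $B=\lceil n^{(3-w)/2}\rceil$. Then $tB\ge n$, and both costs are $\OO(tn^{(1+w)/2})$.
\end{enumerate}
For the last claim take $B=t$, so that $tB\le n^\alpha$.\qed
\end{proof}

\subsection{Analysis of the Data Interaction matrix}

\subsubsection{Complexity}
Table~\ref{tab} evaluates Theorem~\ref{thm:main}. Every subcubic matrix multiplication algorithm gives a polynomial saving. For example, Strassen's algorithm gives $\OO(n^{2.91})$ when $t=\Theta(n)$.

\begin{table}
\caption{Operations needed for the exact matrix, up to constant factors.}\label{tab}
\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{llll}
\hline
 & any $t$ & $t=\Theta(n)$ & $n^{2+\varepsilon}$ when\\
\hline
STI-KNN~\cite{belaid} & $tn^2$ & $n^3$ & $t=n^{o(1)}$\\
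Block-STI with~\cite{vxxz} & $t^{0.55}n^2+tn^{1.69}$ & $n^{2.69}$ & $t\le n^{0.16}$\\
Block-STI with~\cite{oai1,oai2} & $t^{0.41}n^2+tn^{1.63}$ & $n^{2.63}$ & $t\le n^{0.23}$\\
\hline
\end{tabular}
\end{table}

\subsubsection{The matrix is equivalent to the dominance product}
Let $\mathrm{DOM}(n,t)$ be the problem of computing the dominance product of two $n\times t$ matrices. Let $\mathrm{STI}(n,t,k)$ be the problem of~\cite{belaid} at finite precision: given ranks and labels, output every entry of $\Phi$, for the likelihood score and the STI, within $(nt)^{-4}$. We consider both on a RAM with words of $\OO(\log(nt))$ bits, each input number occupying one word.

\begin{theorem}\label{thm:equiv}
Let $n\ge10$ and $1\le k\le n/2$. Each of $\mathrm{STI}(n,t,k)$ and $\mathrm{DOM}(n,t)$ can be solved deterministically with $\OO(\log(nt))$ calls to the other and additional time $(n^2+tn)\log^{\OO(1)}(nt)$. The instances of $\mathrm{STI}$ that are called have two classes and are realized by points in the Euclidean space $\mathbb R^t$.
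\end{theorem}
\begin{proof}
See Appendix~\ref{app:equiv}.\qed
\end{proof}

Thus the two problems have the same optimal exponent for every polynomial relation between $t$ and $n$. For $0/1$ matrices $U,V$, the choice $X_{ip}=1-U_{ip}$, $Y=V$ gives $C=UV^\top$. The appearance of matrix multiplication in Theorem~\ref{thm:main} is therefore inherent in the problem. For $t=n$, we know of no dominance algorithm with exponent below $5/2$, even assuming $\omega=2$ (see~\cite{sornat}). This is a barrier and not an unconditional lower bound.

\subsubsection{Moderate precision needs only nearly linear time}
For the likelihood score and $k\le n/2$, the natural scale of an entry is $1/(kn)$. Indeed, if all labels agree, then~\eqref{eq:g} makes every off-diagonal entry equal to $-c_n=-\Theta(1/(kn))$. This scale can be resolved without matrix multiplication.

\begin{theorem}\label{thm:sample}
Consider the pair STI. Put $\kappa=2/k$ for the likelihood score and $\kappa=4k$ for the majority score. Let $R\ge1$ and $0<\eta<1$. In expected time
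\[
\OO\big(tn+R^2\log n\,\log(n/\eta)\big)
\]
one can list the nonzero entries of a matrix $\widehat\Phi$ such that $\max_{i,j}|\widehat\Phi_{ij}-\Phi_{ij}|\le\kappa/R$ with probability at least $1-\eta$. For the likelihood score and $4k\le R\le2n$, there are inputs on which every matrix with this accuracy has $\Omega(R^2)$ nonzero entries.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sample}.\qed
\end{proof}

In particular, for the likelihood score and $0<\tau\le1$, an error of at most $\tau/(kn)$ in all entries is reached with probability $1-1/n$ in expected time $\OO(tn+\tau^{-2}n^2\log^2n)$.

\subsubsection{Higher orders}
By Theorem~\ref{thm:table}, any single value $\phi_A(v)$ of fixed order $d$ costs $\OO(t)$ after $\OO(tn)$ preprocessing. Listing all values in this way costs $\OO(tn^d)$, and this too can be reduced.

\begin{theorem}\label{thm:high}
Fix $d\ge3$ and $w\in(\omega,3)$, and let $s=\lfloor(d-1)/2\rfloor$. For either score and every index~\eqref{eq:index}, all $\binom nd$ values $\phi_A(v)$ of order $d$ can be calculated exactly in $\OO(t^{w-2}n^d)$ operations if $t\le n^s$, and in $\OO(n^{d+\varepsilon})$ operations if $t\le n^{\alpha s}$.
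\end{theorem}
\begin{proof}
Write $J\prec_pj$ if all points of $J$ have smaller rank than $j$, and put $z_p(J)=\sum_{i\in J}z_p(i)$. For $j\in N$, $|J|=s$, $|J'|=d-1-s$ and $0\le e\le s$, define
\begin{align*}
P_j[J,(p,e)]&=\ind{J\prec_pj}\,\ind{z_p(J)=e},\\
Q_j[(p,e),J']&=\ind{J'\prec_pj}\,G_p(j,e+z_p(J')).
\end{align*}
Suppose that $A$ is the disjoint union of $J$, $J'$ and $\{j\}$. By Theorem~\ref{thm:table}, the entry $(P_jQ_j)[J,J']$ is the sum of $\phi_A(u_p)$ over those $p$ for which $j$ is the farthest member of $A$. So $t\phi_A(v)$ is a sum of $d$ such entries, one for each $j\in A$.

The total cost is $\OO(n\,M(n^s,t,n^{d-1-s}))$. Cutting the products into $t\times t$ pieces gives the first bound. Cutting each into $n^{d-1-2s}$ products of shape $n^s\times t\times n^s$ gives the second.\qed
\end{proof}

For $t=\OO(n)$, the cost is thus almost linear in the output size for all $d\ge9$ by~\cite{vxxz}, and for all $d\ge7$ by~\cite{oai2}.

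\section{Discussion: Using the Data Interaction matrix}

Belaid et al.\ inspect $\Phi$ for blocks formed by the classes, and for rows that resemble the wrong class. Numerical versions of both analyses can be carried out exactly without forming the matrix.

\begin{proposition}\label{prop:matvec}
For either score, every index~\eqref{eq:index} and every $x\in\mathbb R^n$, the vector $\Phi x$ can be calculated exactly in $\OO(tn)$ operations.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:table}, test point $p$ contributes to $t(\Phi x)_j$ the amount
\[
\sum_{e\in\{0,1\}}G_p(j,e)\sum_{\substack{i:\ r_p(i)<r_p(j)\\ z_p(i)=e}}x_i
\;+\sum_{i:\ r_p(i)>r_p(j)}G_p(i,z_p(j))\,x_i .
\]
Two prefix sums and two suffix sums along the ranking give this for all $j$.\qed
\end{proof}

\paragraph{Interaction within and between classes.}
Let $x$ be the indicator vector of a class. Then $\Phi x$ lists the total interaction of every point with that class. For a fixed number of classes, all block sums of $\Phi$ cost $\OO(tn)$, the same order as KNN-Shapley itself.

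\paragraph{Mislabeled points.}
The mean row of the class is $\bar x=\Phi x/\|x\|_1$. A second product $\Phi\bar x$ gives the inner product of every row with this mean. All rows can thus be compared with all class means in $\OO(tn)$ operations.

\section{Conclusions and Future Work}

The exact KNN interaction matrix can be calculated polynomially faster than $\OO(tn^2)$, and at inverse-polynomial precision its complexity is that of the dominance product. The upper bound holds for the majority vote as well as for the likelihood, and it extends to higher orders.

The results are theoretical, and we report no experiments. The best exponents in Table~\ref{tab} rely on impractical matrix multiplication algorithms, whereas Theorems~\ref{thm:table} and~\ref{thm:sample} and Proposition~\ref{prop:matvec} use only running sums and sampling. Theorem~\ref{thm:equiv} uses features of dimension $t$ and leaves the complexity in low dimension open. We also leave open whether tables with a cost independent of $k$ exist for weighted votes, or for the plurality vote among three or more classes.

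\newpage
\appendix
\section{Lemmas and Proofs}\label{app}

Appendix~\ref{app:table} derives Theorem~\ref{thm:table} and formula~\eqref{eq:g} from two lemmas. Appendix~\ref{app:equiv} uses~\eqref{eq:g} to prove Theorem~\ref{thm:equiv}. Appendix~\ref{app:sample} proves a decay bound and then Theorem~\ref{thm:sample}.

\subsubsection{Simplified notation}
When only one test point is involved, we drop the index $p$ and name the training points by their ranks. Let $a_l(S)$ and $b_l(S)$ count the correct and the wrong points in $S\cap\{1,\dots,l\}$. A function $f(a,b)$ of two nonnegative integers defines the \emph{prefix games}
\[
f_l(S)=f(a_l(S),b_l(S)),\qquad 0\le l\le n.
\]
We write $\partial_+f(a,b)=f(a+1,b)-f(a,b)$ and $\partial_-f(a,b)=f(a,b+1)-f(a,b)$. The symbol $\partial_{(l)}$ means $\partial_+$ if $z_l=1$ and $\partial_-$ if $z_l=0$.

\subsection{Proof of the table for one test point}\label{app:table}

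\begin{lemma}[Decomposition into prefix games]\label{lem:prefix}
Let $\theta=\lfloor k/2\rfloor+1$ and $\theta'=k+1-\theta$. Define
\begin{align*}
&\text{likelihood:}& h(a,b)&=\min(k,a+b)/k,& \psi(a,b)&=0,\\
&\text{majority:}& h(a,b)&=1-\ind{a<\theta}\ind{b<\theta'},& \psi(a,b)&=\ind{b<a<\theta}.
\end{align*}
In both cases, $u=\sum_{l=1}^nz_l(h_l-h_{l-1})+\psi_n$.
\end{lemma}
\begin{proof}
For the likelihood, $h_l(S)-h_{l-1}(S)$ is $1/k$ if $l$ is one of the $\min(k,|S|)$ nearest points of $S$, and $0$ otherwise. This proves the identity.

For the majority, read $S$ from its nearest point outward. The difference $h_l(S)-h_{l-1}(S)$ is $1$ at the first $l$ where $\theta$ correct or $\theta'$ wrong points have been read, and $0$ elsewhere. So the sum over $l$ indicates that the correct points reach their threshold, and do so first. Since $\theta+\theta'=k+1$, a set of at most $k$ points reaches at most one threshold, and a set of exactly $k$ points reaches exactly one.
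\begin{enumerate}
\item Let $|S|\ge k$. The sum indicates that at least $\theta$ of the $k$ nearest points are correct, so it equals $u(S)$. Moreover $\psi_n(S)=0$, because $b<a<\theta$ forces $a+b<k$.
\item Let $|S|<k$, with $a$ correct and $b$ wrong points. The sum is $\ind{a\ge\theta}$, and $a\ge\theta$ implies $a>b$. Adding $\psi(a,b)$ gives $\ind{a>b}$.\qed
\end{enumerate}
\end{proof}

Let $A$ consist of $d_+$ correct and $d_-$ wrong points, and put $D=\partial_+^{d_+}\partial_-^{d_-}$. For $\iota\in\{0,1\}$ define
\begin{equation}\label{eq:T}
T_l^\iota[f]=\sum_{a=0}^{n_+}\sum_{b=0}^{n_-}\binom{n_+}a\binom{n_-}b\,\beta(a+b+\iota,\,l-d-a-b)\,Df(a,b),
\end{equation}
where $n_+=a_l(N)-d_+$ and $n_-=b_l(N)-d_-$. An empty sum is zero. This quantity depends on $A$ only through $(d_+,d_-)$.

\begin{lemma}[Interactions of prefix games]\label{lem:T}
Let $j=\max A$. Then $\phi_A(f_l)=0$ for $l<j$, and $\phi_A(f_l)=T_l^0[f]$ for $l\ge j$. For $l>j$,
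\[
\phi_A(f_l-f_{l-1})=T_{l-1}^1[\partial_{(l)}f].
\]
\end{lemma}
\begin{proof}
As in Owen's multilinear extension~\cite{owen}, equation~\eqref{eq:index} can be read as
$\phi_A(u)=\int\mathbb E[\Delta_Au(S)]\,d\mu(\xi)$,
where $S$ contains each point of $N\setminus A$ independently with probability $\xi$.

If $l<j$, the game $f_l$ ignores $j$, so $\Delta_Af_l=0$. If $l\ge j$, each member of $A$ raises one of the two counts by one. Hence $\Delta_Af_l(S)=Df(a_l(S),b_l(S))$. The two counts are independent binomial variables with $n_+$ and $n_-$ trials, and $n_++n_-=l-d$. Integration gives $T_l^0[f]$.

For $l>j$, we have $(f_l-f_{l-1})(S)=\ind{l\in S}\,(\partial_{(l)}f)_{l-1}(S)$. Since $l\notin A$, the indicator is unaffected by $\Delta_A$, and it is independent of the other factor. It multiplies the expectation by $\xi$, which raises the first argument of $\beta$ by one.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:table}]
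By the two lemmas,
\[
\phi_A(u)=z_j\phi_A(h_j)+\sum_{l>j}z_l\,\phi_A(h_l-h_{l-1})+\phi_A(\psi_n).
\]
Substituting $h_j=h_n-\sum_{l>j}(h_l-h_{l-1})$ gives
\begin{equation}\label{eq:table}
\phi_A(u)=z_jT_n^0[h]+T_n^0[\psi]+\sum_{l>j}(z_l-z_j)\,T_{l-1}^1[\partial_{(l)}h].
\end{equation}
Define $G(j,e)$ as the right-hand side with $d_+=e+z_j$ and $d_-=d-d_+$. This proves the first claim.

To bound the cost, fix one of the $2d$ possible pairs $(z_j,e)$. The first two terms of~\eqref{eq:table} are then independent of $j$, and the third is a suffix sum over the points $l$ with $z_l\ne z_j$. It suffices to evaluate the first two terms in $\OO(k)$ operations and each summand in $\OO(1)$ operations.

We use two facts. First, when $z_l\ne z_j$, the operator $D\partial_{(l)}$ contains both $\partial_+$ and $\partial_-$: one comes from $j$ and the other from $l$. Second, applying a difference operator at most doubles the number of nonzero values of a function, and their possible positions are shifts of the previous ones.

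\emph{Majority.} We have
\[
\partial_+\partial_-h(a,b)=-\ind{a=\theta-1}\,\ind{b=\theta'-1}.
\]
So for each summand of~\eqref{eq:table}, at most $2^{d-1}$ terms of~\eqref{eq:T} need to be evaluated. Next,
\[
\partial_+h=\ind{a=\theta-1}\ind{b<\theta'},\qquad \partial_-h=\ind{a<\theta}\ind{b=\theta'-1}.
\]
The function $\partial_+\psi$ vanishes unless $b=a<\theta-1$ or $b<a=\theta-1$, and $\partial_-\psi$ vanishes unless $b+1=a<\theta$. Each of these four functions has $\OO(k)$ nonzero values. As $d\ge1$, the sums $T_n^0[h]$ and $T_n^0[\psi]$ have $\OO(2^dk)$ terms to evaluate.

\emph{Likelihood.} Every difference of $h$ depends only on $s=a+b$. By Vandermonde's identity, a nonempty sum~\eqref{eq:T} becomes a single sum over $s$ with coefficients $\binom{l-d}s\beta(s+\iota,l-d-s)$. The first difference of $h$ is $\ind{s<k}/k$ and the second is $-\ind{s=k-1}/k$. The same bounds on the numbers of terms follow.

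For fixed $d$, every term costs $\OO(1)$. The total is $\OO(n+k)=\OO(n)$.\qed
\end{proof}

\begin{proof}[of Equation~\eqref{eq:g}]
For the pair STI, $\beta(a,b)=2\,a!\,(b+1)!/(a+b+2)!$. Thus
\begin{equation}\label{eq:mass}
\binom{l-2}s\beta(s,l-2-s)=\frac{2(l-1-s)}{l(l-1)}\le\frac2l,\qquad0\le s\le l-2.
\end{equation}
For the likelihood, $Dh=-\ind{a+b=k-1}/k$. Hence $\phi_A(h_l)=-c_l$ for $l\ge\max A$. Summation by parts in Lemma~\ref{lem:prefix} gives $u=\sum_{l=1}^n(z_l-z_{l+1})h_l$, and~\eqref{eq:g} follows. The entry for rank $1$ is never used, so it may be set to zero.\qed
\end{proof}

\subsection{Proof of the equivalence with the dominance product}\label{app:equiv}

A single interaction mixes contributions from all farther points, and their weights depend on the ranks. We cancel the farther points by comparing two adjacent points. We then cancel the one remaining weight through the binary expansion of its reciprocal.

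\begin{lemma}[Adjacent twins]\label{lem:twins}
Consider the likelihood score and the pair STI. Suppose that $z_\rho=0$ and $z_{\rho+1}=1$, with $\rho\ge2$. For every $i\notin\{\rho,\rho+1\}$,
\[
\phi_{i,\rho}(u)-\phi_{i,\rho+1}(u)=c_\rho\,\ind{i<\rho}.
\]
\end{lemma}
\begin{proof}
If $i>\rho+1$, both terms equal $g(i)$. If $i<\rho$, the difference is $g(\rho)-g(\rho+1)=c_\rho$ by~\eqref{eq:g}.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:equiv}]
Put $\delta=(nt)^{-4}$.

\emph{Solving $\mathrm{STI}$ with $\mathrm{DOM}$.}
Choose an integer $\lambda=\OO(\log(nt))$ with $2^{-\lambda}\le\delta/(2n)$, and round every $c_l$ to a multiple of $2^{-\lambda}$. Formula~\eqref{eq:g} then gives values $\tilde g_p(m)$ within $\delta/2$ of $g_p(m)$. The integers $2^\lambda\tilde g_p(m)$ have $\OO(\log(nt))$ bits.

Make one call for each sign and each bit position $\nu$. In this call $X_{ip}=r_p(i)$. Set $Y_{jp}=r_p(j)$ if $2^\lambda\tilde g_p(r_p(j))$ has that sign and bit $\nu$ of its absolute value is $1$. Otherwise set $Y_{jp}=0$. Adding the answers with the coefficients $\pm2^{\nu-\lambda}$ gives the matrix~\eqref{eq:W} with $\tilde g$ in place of $g$. Symmetrizing and dividing by $t$, to precision $\delta/2$, gives $\Phi$ within $\delta$.

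\emph{Solving $\mathrm{DOM}$ with $\mathrm{STI}$.}
Let $m=\lfloor n/10\rfloor$. By covering the rows of $X$ and of $Y$ with $\OO(1)$ groups, we may assume that both matrices have $m$ rows. All test points get the label $1$. The training set consists of
\begin{itemize}
\item a point $x_i$ of label $0$ for each row $i$ of $X$;
\item twins $y_j^0,y_j^1$ of labels $0,1$ and two fillers of label $0$, for each row $j$ of $Y$;
\item $n-5m\ge k$ padding points of label $0$.
\end{itemize}

The ranking for $p$ starts with the padding points. Then come $m$ \emph{front slots} of two positions each, one for every $j$. To assign the last $3m$ positions, sort the $2m$ numbers $X_{ip},Y_{jp}$ increasingly, with entries of $Y$ first among equal values. Each $X_{ip}$ receives one position, which holds $x_i$. Each $Y_{jp}$ receives two consecutive positions $\rho_{jp},\rho_{jp}+1$, called the \emph{main slot} of $j$. Then $\rho_{jp}>k$, and $x_i$ precedes this slot exactly when $X_{ip}<Y_{jp}$.

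A $0/1$ matrix $\sigma=(\sigma_{jp})$ completes the instance. If $\sigma_{jp}=1$, the twins $y_j^0,y_j^1$ occupy the main slot of $j$, in this order, and the fillers occupy its front slot. If $\sigma_{jp}=0$, twins and fillers exchange slots. The positions $\rho_{jp}$ do not depend on $\sigma$, and no $x_i$ precedes a front slot. By Lemma~\ref{lem:twins}, the interaction matrix $\Phi^\sigma$ of this instance satisfies
\begin{equation}\label{eq:switch}
E^\sigma_{ij}:=\Phi^\sigma_{x_i,y_j^0}-\Phi^\sigma_{x_i,y_j^1}
=\frac1t\sum_p\sigma_{jp}\,c_{\rho_{jp}}\,\ind{X_{ip}<Y_{jp}}.
\end{equation}

Since $k<\rho_{jp}\le n$ and $k\le n/2$, we have $4/n^3\le c_{\rho_{jp}}\le1$. The integers $q_{jp}=\lceil4t/c_{\rho_{jp}}\rceil$ therefore satisfy
\[
q_{jp}\le tn^3,\qquad 4t\le q_{jp}\,c_{\rho_{jp}}\le4t+1 .
\]
For $0\le\nu\le\log_2(tn^3)$, let $\sigma(\nu)_{jp}$ be bit $\nu$ of $q_{jp}$, and call $\mathrm{STI}$ on the instance $\sigma(\nu)$. By~\eqref{eq:switch} and $C_{ij}\le t$,
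\[
\sum_\nu2^\nu E_{ij}^{\sigma(\nu)}
=\frac1t\sum_pq_{jp}\,c_{\rho_{jp}}\,\ind{X_{ip}<Y_{jp}}\in[4C_{ij},\,4C_{ij}+1].
\]
The errors of the calls change this sum by at most $2\delta\sum_\nu2^\nu\le4tn^3\delta\le0.4$. After division by $4$, the result lies in $[C_{ij}-0.1,\,C_{ij}+0.35]$. Rounding recovers $C_{ij}$.

In both directions, preparing a call and processing its answer takes time $(n^2+tn)\log^{\OO(1)}(nt)$.

\emph{Euclidean realization.}
Given any rankings, place training point $i$ at $\mathbf r_i=(r_1(i),\dots,r_t(i))$, and place test point $p$ at $-tn^2$ times the $p$-th unit vector. Their squared distance is $\|\mathbf r_i\|^2+2tn^2r_p(i)+t^2n^4$. Since $0\le\|\mathbf r_i\|^2\le tn^2$, it increases strictly with $r_p(i)$.\qed
\end{proof}

\subsection{Proof of the approximation guarantee}\label{app:sample}

Jia et al.~\cite{jia} approximate single-point values by cutting each ranking at a fixed depth. We cut at a random depth and reweight by inverse probabilities~\cite{ht}. The law of the depth is matched to the following decay.

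\begin{lemma}[Decay with the rank]\label{lem:decay}
For the pair STI and $i<m$, we have $|\phi_{im}(u)|\le\kappa/m$.
\end{lemma}
\begin{proof}
\emph{Likelihood.} We have $c_l=0$ for $l\le k$. For $l>k$, the inequality $c_{l+1}\ge c_l$ is equivalent to $l\le2k-1$. Put $c'_{m-1}=0$ and $c'_l=c_l$ for $m\le l\le n$. This sequence is nonnegative and unimodal. So its total rise and its total fall are each at most $\max_{l\ge m}c_l\le2/(km)$. By~\eqref{eq:g},
\[
g(m)=\sum_{l=m}^nz_l\,(c'_{l-1}-c'_l).
\]
Since $z_l\in\{0,1\}$, this lies between minus the total rise and the total fall.

\emph{Majority.} We always have $|\Delta_{\{i,m\}}u(S)|\le2$. If $S$ contains at least $k$ of the $m-2$ other points before $m$, then adding $m$ to $S$ or to $S\cup\{i\}$ changes nothing, and the difference is zero. By~\eqref{eq:mass}, the remaining sets have total coefficient at most $k\cdot2/m$.\qed
\end{proof}

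\begin{proof}[of Theorem~\ref{thm:sample}]
Put
\[
\delta=\frac\kappa R,\quad L=\min(n,\lfloor2R\rfloor),\quad
\Lambda=11R^2\ln\frac{n^2}\eta,\quad \pi_m=\min\Big(1,\frac\Lambda{tm^2}\Big).
\]
Calculate all tables, and draw independent uniform variables $U_p\in[0,1]$. For every $p$ and every $2\le m\le L$ with $U_p\le\pi_m$, visit the $m-1$ pairs $\{i,j\}$ whose farther member has rank $m$. For each, record the contribution $\phi_{ij}(u_p)/(t\pi_m)$. Let $\widehat\Phi_{ij}$ be the sum of the contributions recorded for $\{i,j\}$.

\emph{Cost.} The tables take $\OO(tn)$ operations. The expected number of records is at most
\[
t\sum_{m=2}^Lm\,\pi_m\le\Lambda\sum_{m=2}^L\frac1m\le\Lambda\ln n.
\]
Radix sort groups the records by pair, in time linear in $n$ plus their number.

\emph{Bias.} Fix a pair. Let $m_p$ be the rank of its farther member, and let $Z_p$ be the contribution of $p$, which is zero if nothing is recorded. If $m_p\le L$, then $\mathbb EZ_p=\phi_{ij}(u_p)/t$. Otherwise $Z_p=0$ and $m_p>2R$, so $|\phi_{ij}(u_p)|\le\delta/2$ by Lemma~\ref{lem:decay}. Hence $|\mathbb E\widehat\Phi_{ij}-\Phi_{ij}|\le\delta/2$.

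\emph{Deviation.} The variables $Z_p$ are independent. Each is constant unless $m_p\le L$ and $\pi_{m_p}=\Lambda/(tm_p^2)<1$. In that case Lemma~\ref{lem:decay} gives
\[
|Z_p-\mathbb EZ_p|\le\frac{\kappa}{m_pt\pi_{m_p}}\le\frac{2R\kappa}\Lambda=:H,
\qquad
\operatorname{Var}Z_p\le\frac{\kappa^2}{m_p^2t^2\pi_{m_p}}=\frac{\kappa^2}{t\Lambda}.
\]
The total variance is at most $V=\kappa^2/\Lambda$, and $H\delta=2V$. Bernstein's inequality yields
\[
\Pr\Big[|\widehat\Phi_{ij}-\mathbb E\widehat\Phi_{ij}|>\frac\delta2\Big]
\le2\exp\Big(-\frac{\delta^2/4}{2V+H\delta/3}\Big)
=2\exp\Big(-\frac{3\Lambda}{32R^2}\Big)\le\frac{2\eta}{n^2}.
\]
A union bound over the $\binom n2$ pairs proves the guarantee.

\emph{Output size.} Consider the likelihood score and let $K=\lfloor R/2\rfloor$, so that $2k\le K\le n$. Give all test points the same label and the same ranking, and let exactly the first $K$ training points be correct. By~\eqref{eq:g}, every pair among these points has the interaction $-c_K$, and
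\[
c_K\ge\frac1{k(K-1)}>\frac2{kR}=\delta .
\]
None of these $\binom K2=\Omega(R^2)$ entries can be reported as zero.\qed
\end{proof}

\end{document}
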